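# A Short Proof That Timeouts Beat a Constant Testing Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator who never learns which products work can still discourage bad submissions by suspending an applicant after a failed test. Anonymous (2026) showed that such a timeout can strictly improve on the best effort-inducing constant threshold. Their result concerns an agent who knows the quality of each project and submits for free, when false approvals are costly enough, effort is cheap enough, and the alternative $p$-value distribution satisfies a condition near zero. We give a short, self-contained proof based on one inequality for the agent and one identity for the principal. It has explicit constants, allows any positive discount factor, and does not use monotone likelihood ratio. It covers every positive effort cost below the stated bound, and also zero cost except where we show that the original statement fails.

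## 1. Introduction

When submission is free, even a worthless project is worth testing, since noise will occasionally carry it past the threshold. A regulator can put a price on this gamble without charging money: an applicant who is denied today sits out tomorrow.

The timeout has a cost too, because good projects are sometimes denied and the next round is then wasted. The main result of Anonymous (2026, Theorem 3.1) says that the trade can favor the regulator. In their model with known quality and free submission, it does so when false approvals are sufficiently costly, effort is sufficiently cheap, and the alternative $p$-value distribution $F$ has a nonincreasing density $f$ with $\lim_{x\to0^+}F(x)/(xf(x))<2$.

Our contribution is a simpler proof. In the main case, that of an unbounded density, the idea is as follows. Let $L$ be the regulator's expected loss from false approvals in one round. We take the effort cost to be below the regulator's best one-round payoff. In normalized units, a round is then worth more than $L$ to the applicant, which is enough to deter bad submissions. The condition on $F$ says that a round is worth at most $L$ to the regulator. So the timeout saves $L$ for certain, and only sometimes forfeits a round worth at most $L$.

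### 1.1. Prior work

Tetenov (2016) and Bates et al. (2024) study hypothesis tests that agents enter strategically. Shi et al. (2024) treat risk-sensitive agents, and Chen et al. (2025) study the principal's optimal threshold. In the sequential models of Artola Velasco et al. (2026) and Chugg et al. (2026), evidence accumulates about one project, whereas here each round brings a new one.

Azrieli (2024) shows that excluding rejected applicants for one period increases self-selection in repeated contests with large prizes. His Lemma 1 treats the lost period as an endogenous cost of rejection, and we use the same standard device.

The only earlier proof of the theorem that we know is that of Anonymous (2026). From it we take the reduction to two rounds, the idea that the gain comes from withheld bad projects, and the use of the condition on $F$ at the optimal threshold. That proof lists the agent's strategies, compares their total payoffs, derives two inequalities in the parameters, and satisfies both by a limiting argument. Our choice of the bound on the effort cost makes the list and the limit unnecessary. Section 4 records three steps of the earlier argument that ours also repairs. We rely on no result from these papers.

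## 2. Repeated principal-agent testing

We use the setting of Section 3 of Anonymous (2026). The principal commits to a rule for choosing thresholds $\alpha_t\in[0,1]$ from the public history. Each round $t=1,\dots,T$ proceeds as follows, with fresh randomness.

- The agent works, at cost $C_w$, or shirks. Work produces a good project with probability $s$. In every other case the project is bad.
- The agent sees the quality, and either submits the project for free or withholds it.
- A submitted project yields a $p$-value. It is uniform if the project is bad, and has density $f$ and distribution function $F$ if the project is good.
- A submitted project is approved if its $p$-value is at most $\alpha_t$, and denied otherwise. Withholding does not count as a denial.

### 2.1. Utilities

An approval pays the agent $R>0$. It pays the principal $\omega_1>0$ if the project is good and $-\omega_0<0$ if it is bad. Both players weight round $t$ by $\gamma^t$, and the agent best responds to the principal's rule.

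We rescale so that $R=\omega_1=1$, and write
$$
\rho=\frac{C_w}{R},\qquad \eta=\frac{\omega_0}{\omega_1},\qquad \lambda=\frac{1-s}{s}\,\eta .
$$
If the agent works and submits every project at threshold $x$, the principal's expected payoff for the round is
$$
v(x)=sF(x)-\eta(1-s)x=s\,[F(x)-\lambda x].
$$

## 3. The timeout theorem

The benchmark policy $\pi_{\mathrm{const}}$ uses in every round a threshold
$$
\alpha^*\in\arg\max\big\{v(x): x\in[0,1],\ s[F(x)-x]\ge\rho\big\}. \tag{1}
$$
The constraint says that work pays for itself in an isolated round. As in the original, an agent who is indifferent in such a round works. The policy $\pi_{\mathrm{alt}}$ also uses $\alpha^*$, except that a denial in an odd round sets the next round's threshold to $0$.

Let $K=\sup_{0<x\le1}F(x)/x$. When $f$ is nonincreasing, $K=f(0^+)$, so $K=\infty$ exactly when $f$ is unbounded.

**Theorem 3.1.** *Fix $s\in(0,1)$, $\gamma\in(0,1]$ and an integer $T\ge2$. Suppose that $F(x)>x$ for some $x$, and that for some $\varepsilon\in(0,1]$,*
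$$
F(x)\le 2xf(x)\qquad\text{for } 0<x<\varepsilon. \tag{2}
$$
*Then there are $\underline\eta>0$ and a function $\bar\rho(\eta)>0$ such that, whenever $\eta\ge\underline\eta$ and $0<\rho<\bar\rho(\eta)$, the principal's expected utility is strictly larger under $\pi_{\mathrm{alt}}$ than under $\pi_{\mathrm{const}}$. If $K=\infty$, this also holds for $\rho=0$.*

*Proof.* Choose $\underline\eta$ so that $\eta\ge\underline\eta$ gives $\lambda\ge1/\varepsilon$ and $\gamma s(\lambda-1)\ge1$, and also $\lambda>K$ if $K$ is finite. Set
$$
\bar\rho=\begin{cases}\max_x v(x)&\text{if }K=\infty,\\ \max_x s[F(x)-x]&\text{if }K<\infty.\end{cases}
$$
This is positive. Since $v(x)\le s[F(x)-x]$, a point attaining $\bar\rho$ is feasible in (1). In particular, if $K=\infty$ then $\alpha^*$ maximizes $v$ on all of $[0,1]$.

Write $a=\alpha^*$, $b=F(a)$ and $L=s\lambda a$, so that $v(a)=sb-L$. We have $0<a<b$, because $s(b-a)\ge\max\{v(a),\rho\}>0$.

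Both policies restart at every odd round, and they agree on an unpaired last round. It therefore suffices to compare them on two rounds. In a round at threshold $a$ that does not affect later thresholds, the agent works and submits everything. Such a round pays the principal $v(a)$ and the agent
$$
u=sb+(1-s)a-\rho\ \ge\ a>0 .
$$
A round at threshold $0$ pays both players zero.

*The agent.* Under $\pi_{\mathrm{alt}}$, a first-round denial costs the agent $w=\gamma u$. Compared with withholding, submitting a project that passes with probability $x$ gains $g(x)=x-(1-x)w$. The constraint in (1) gives $b-a\ge\rho/s$, and hence $b-w\ge b-u=(1-s)(b-a)+\rho\ge\rho/s$. Therefore
$$
g(b)-\max\{g(a),0\}=\min\{(1+w)(b-a),\ b-w+bw\}>\rho/s. \tag{3}
$$
So a good project is submitted, and its advantage over a bad one makes work strictly profitable.

*The principal.* Let $z$ be the probability that the agent withholds a bad first-round project, and let $d$ be the probability of a first-round denial. Over the two rounds, $\pi_{\mathrm{alt}}$ yields $v(a)+zL+\gamma(1-d)v(a)$ and $\pi_{\mathrm{const}}$ yields $(1+\gamma)v(a)$, up to a common positive factor. The difference is
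$$
\Delta=zL-\gamma d\,v(a). \tag{4}
$$

Suppose $K=\infty$. Then $v(a)=\bar\rho>\rho\ge0$, which gives $a<1/\lambda\le\varepsilon$ and $u>sb-v(a)=L$. Hence
$$
(1-a)w>(1-1/\lambda)\,\gamma L=\gamma s(\lambda-1)a\ge a .
$$
Thus $g(a)<0$, so $z=1$ and $d=s(1-b)<1$. Moreover $b\le2\lambda a$. Otherwise (2) and the continuity of $F$ would give $f(x)\ge F(x)/(2x)>\lambda$ near $a$, making $v$ strictly increasing around its maximizer. So $v(a)\le L$, and $\Delta\ge(1-\gamma d)L>0$.

Suppose $K<\infty$. Then $v(a)\le s(K-\lambda)a<0$, so (4) is positive unless $z=d=0$. But $z=0$ forces $d\ge(1-s)(1-a)>0$. ∎

### 3.1. The assumptions

The original theorem assumes monotone likelihood ratio and $\lim_{x\to0^+}F(x)/(xf(x))<2$. The limit condition implies (2).

The other hypotheses of Theorem 3.1 exclude only degenerate cases, which the original leaves implicit. If $s=0$, or if $F(x)\le x$ everywhere, then (1) is infeasible for every $\rho>0$. If $T=1$ or $\gamma=0$, the two policies have equal utility. If $s=1$, then $\pi_{\mathrm{const}}$ earns $F(\alpha^*)$ per round, which $\pi_{\mathrm{alt}}$ cannot exceed.

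The original requires $C_w>0$, but writes the range of $\rho$ as $[0,\bar\rho(\eta))$. The first part of the next proposition shows that we have kept the endpoint $\rho=0$ exactly when it is valid. The second part uses (4) to find the best constant in (2).

**Proposition 3.2.** *Fix $s$, $\gamma$ and $T$ as in Theorem 3.1, and let $c_0=1+1/(\gamma s)$.*

1. *If $K<\infty$, $\lambda>K$ and $\rho=0$, both policies give the principal zero. An example satisfying the original hypotheses is $f(x)=2(1-x)$.*
2. *Theorem 3.1 remains true with $c_0$ in place of $2$ in (2). It fails with any $c>c_0$: for $F(x)=x^{1/c}$, the policy $\pi_{\mathrm{alt}}$ is strictly worse than $\pi_{\mathrm{const}}$ for all large $\eta$ and all $0\le\rho<\max_x v(x)$.*

*Proof.* In the first part, $x=0$ is feasible in (1) and $v(x)<0$ for $x>0$. So $\alpha^*=0$, and nothing is approved.

For the second part, note that (2) was used only to bound $b$ when $K=\infty$. With $c_0$ in place of $2$, the same argument gives $b\le c_0\lambda a$, that is, $v(a)\le L/(\gamma s)$. Then (4) gives $\Delta\ge L-(1-b)L>0$.

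For $F(x)=x^{1/c}$ we have $K=\infty$ and $F(x)=cxf(x)$. For large $\eta$ we obtain $0<a<1/\lambda$, $z=1$ and $d=s(1-b)$ as before. The first-order condition $f(a)=\lambda$ gives $v(a)=(c-1)L$, so
$$
\Delta=L\,[1-\gamma s(c-1)(1-b)].
$$
As $\eta\to\infty$ we have $b\to0$, so $\Delta$ is eventually negative when $c>c_0$. ∎

Since the infimum of $c_0$ is $2$, this is the largest constant that works for all $s$ and $\gamma$.

## 4. Discussion

The two cases of the proof have different meanings. When $K=\infty$, testing is valuable to the principal and the timeout improves it by screening out bad projects. When $K<\infty$ and $\eta$ is large, every effort-inducing threshold has negative value. The timeout then beats the benchmark (1), but so does approving nothing.

The proof also repairs three steps of the argument in Anonymous (2026), which takes $\gamma=1$.

- That argument dismisses shirking on the ground that it makes a favorable second round less likely. However, an agent who shirks and withholds reaches that round for certain. Inequality (3) covers this deviation.
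- It computes the principal's payoff under selective submission as $sb(1+sb)$. Withholding keeps the second round open, and bad projects are submitted there, so the payoff is $sb+(1-s+sb)v(a)$.
- It uses a positive solution of $f(\alpha)=\lambda$, which does not exist when $f$ is bounded and $\eta$ is large. The last two sentences of our proof of Theorem 3.1 handle that case.

## Impact Statement

This note simplifies the proof of a result about a stylized model. It does not assess whether suspensions are advisable in any real approval process.
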